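\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\ba}{\bm a}
\newcommand{\bh}{\bm h}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bal}{\bm\alpha}
\newcommand{\bmu}{\bm\mu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rem}{rem}

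\title{Differentiable Outer Functions and an Exact Chain Rule\\
for Continuous Kolmogorov--Arnold Superpositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kolmogorov--Arnold theorem represents a function of $d$ variables by fixed
continuous inner functions and target-dependent outer functions of one variable.
A long-standing objection to its use in learning is that smooth targets need not
have differentiable outer functions. We remove this objection by allowing a larger,
fixed number of terms. For every $s>0$ and $r<s/d$, there are inner functions,
Lipschitz up to a power of a logarithm, for which every target of smoothness $s$ has
an exact representation with outer functions of smoothness $r$. In particular, the
outer functions are $k$ times continuously differentiable once $s>kd$, which is
impossible for $s<kd$. The representation can also be differentiated: the chain
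rule, with fixed integers in place of the derivatives of the inner functions,
returns all derivatives of the target of order below $r$ exactly. The proof lifts
the cube to a surface on which a basis of linear forms always takes values in a thin
set, and reads tables of Taylor coefficients through higher-order finite differences.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The superposition theorem of \citet{kolmogorov} and \citet{arnold} is among the
oldest results on the expressive power of networks. It provides continuous
\emph{inner functions} $\psi_{q,p}$ such that every continuous $f$ on $[0,1]^d$
can be written as
\begin{align}
\label{eq:KA}
f(\bx)=\sum_{q=1}^Q g_q\bigl(\Psi_q(\bx)\bigr),
\qquad \Psi_q(\bx)=\sum_{p=1}^d\psi_{q,p}(x_p),
\end{align}
with $Q=2d+1$ continuous \emph{outer functions} $g_q$. Only the outer functions
depend on $f$. \citet{hecht} interpreted \eqref{eq:KA} as a neural network, and it
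is the motivation for Kolmogorov--Arnold networks \citep{kan}. \citet{girosi}
objected that the univariate functions are too irregular to be learned, even when
$f$ is smooth.

We ask whether the outer functions, which are the part to be learned, can be made
differentiable while the inner functions stay continuous. Counting degrees of
freedom as in \citet{vitushkin} gives a ceiling. To accuracy $\eps$, targets of
smoothness $s$ have about $\eps^{-d/s}$ degrees of freedom, and outer functions of
smoothness $r$ have about $\eps^{-1/r}$. Hence
\begin{align*}
r\le s/d .
\end{align*}
This leaves room for any number of derivatives when $s$ is large.

The literature has stayed well below this ceiling; see Table~\ref{tab:lit}.
\citet{fridman} made the inner functions Lipschitz, with outer functions that are
only known to be continuous. \citet{henkin} proved that continuously differentiable
inner functions fail to represent some polynomial, however large $Q$ is. The
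closest earlier result is due to \citet{schmidt}. For $s\le1$ he obtains an outer
function with H\"older exponent $s\log2/(d\log3)$ on the Cantor set. He points out
two limitations: his inner function is discontinuous, and smoothness of $f$ beyond
order one does not reach the outer function. Other authors assume the regularity
that they need \citep{montanelli,lai,kan,li}. In particular, \citet{lai} study
targets with a Lipschitz outer function and leave open which functions these are.
A further line of work gives up exactness and lets the number of terms grow with
the accuracy \citep{kurkova,song}.

Differentiability meets an obstacle that H\"older continuity does not. If the outer
functions are Lipschitz, the gradient of $f$ vanishes wherever all inner functions
have derivative zero. The usual staircase-like inner functions are flat almost
everywhere, so they represent no nonconstant $C^1$ function with Lipschitz outer
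functions. Continuously differentiable inner functions are excluded as well. We
show that suitable inner functions nevertheless exist, for every order of
differentiability and every dimension.

\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\textwidth}{@{}llllX@{}}
\hline
Reference & Terms & Inner functions & Targets & Outer functions\\
\hline
\citet{kolmogorov} & $2d+1$ & continuous & continuous & continuous\\
\citet{fridman} & $2d+1$ & Lipschitz & continuous & continuous\\
\citet{henkin} & fixed & $C^1$ & polynomials & need not exist\\
\citet{schmidt} & $1$ & discontinuous & $s\le1$ & $r=s\log2/(d\log3)$\\
\citet{lai} & $2d+1$ & H\"older & implicit class & Lipschitz by assumption\\
\citet{song} & growing & $C^2$ & $s\le1$ & $C^2$, not exact\\
\hline
Theorem~\ref{thm:main} & fixed & almost Lipschitz & $s>0$ & any $r<s/d$, including $r\ge1$\\
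\hline
\end{tabularx}
\caption{Superpositions with inner functions independent of the target. Here $s$
and $r$ are the smoothness of the target and of the outer functions.}
\label{tab:lit}
\end{table}

\medskip
\noindent\textit{Main results.}
For every $r<s/d$ we construct finitely many inner functions, H\"older continuous
with every exponent below one, such that each $f$ of smoothness $s$ satisfies
\eqref{eq:KA} with outer functions of smoothness $r$. The outer functions depend
linearly and boundedly on $f$. There are also fixed vectors $\bw_q\in\Z^d$ such that
\begin{align}
\label{eq:chain}
\partial^{\bal}f(\bx)=\sum_{q=1}^Q\bw_q^{\bal}\,
g_q^{(\|\bal\|_1)}\bigl(\Psi_q(\bx)\bigr),
\qquad \|\bal\|_1<r .
\end{align}
Thus one may differentiate \eqref{eq:KA} as though $\psi_{q,p}$ were linear with
slope $w_{q,p}$, and the result is exact. The price is the number of terms. It is
very large in our construction, and for inner functions of this regularity it must
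grow with $r$.

The main new ingredient is a construction of \emph{thin coordinates}. Any Lipschitz
curve in a space of high dimension can be perturbed so that, at each of its points,
some basis of integer linear forms takes values in one very sparse subset of the
line. Such forms span all polynomials, yet occupy little room in the domain of an
outer function. The remaining room holds a table of local Taylor coefficients.
Finite differences switch the table off, to high order, whenever its basis is not
the right one.

\medskip
\noindent\textit{Outline.}
After the definitions in Section~\ref{sec:setup}, Section~\ref{sec:main} states the
representation theorem, a lower bound, and a consequence for regression.
Section~\ref{sec:ideas} develops the construction in five propositions, and
Section~\ref{sec:discussion} discusses its limits. The appendices contain the
complete proofs.

\section{Setup and Notation}
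\label{sec:setup}

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|_\infty$ for the
supremum norm of a function. The largest supremum norm of a partial derivative of
$R$ of order $K$ is $\|\nabla^KR\|_\infty$. We set $\Delta_hg(t)=g(t+h)-g(t)$ and
$0^0=1$. An \emph{integer form} is a linear form with integer coefficients. The
relation $a\lesssim b$ means $a\le Cb$ for a constant $C$.

\begin{definition}[H\"older space]
Let $S$ be $[0,1]^d$ or $\R^d$, let $s>0$, and put $m=\lceil s\rceil-1$. The space
$\Hc^s(S)$ consists of the functions $f\in C^m(S)$ with finite norm
\begin{align*}
\|f\|_{\Hc^s}=\max\Bigl\{\max_{\|\bal\|_1\le m}\|\partial^{\bal}f\|_\infty,\
\max_{\|\bal\|_1=m}\sup_{\bx\ne\by}
\frac{|\partial^{\bal}f(\bx)-\partial^{\bal}f(\by)|}{|\bx-\by|^{s-m}}\Bigr\}.
\end{align*}
\end{definition}

\begin{definition}[Inner system]
An \emph{inner system} with $Q$ terms is a family of bounded functions
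$\psi_{q,p}\colon[0,1]\to\R$, $q\le Q$, $p\le d$. Its \emph{features} are the
functions $\Psi_q$ in \eqref{eq:KA}. A function or curve $\psi$ on $[0,1]$ is
\emph{almost Lipschitz} if, for some $c>0$ and all $x\ne y$,
\begin{align*}
|\psi(x)-\psi(y)|\le c\,|x-y|\,\bigl(1+\log(1/|x-y|)\bigr)^c .
\end{align*}
\end{definition}

Our inner functions will be linear projections of curves.

\begin{definition}[Lift and ridge sum]
A \emph{lift} of dimension $D$ is a map $Z(\bx)=(z_1(x_1),\dots,z_d(x_d))\in\R^{dD}$,
where $z_p\colon[0,1]\to\R^D$ is a continuous curve and the first component of
$z_p(x)$ is $x$. A \emph{ridge sum} with finite direction set
$\Omega\subset\Z^{dD}$ and \emph{profiles} $g_\omega$ is a function
\begin{align*}
G(\bz)=\sum_{\omega\in\Omega}g_\omega(\langle\omega,\bz\rangle),\qquad\bz\in\R^{dD}.
\end{align*}
\end{definition}

The composition $G\circ Z$ has the form \eqref{eq:KA}, with the profiles as outer
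functions. We regard a function on $\R^d$ as a function on $\R^{dD}$ of the $d$
first components. For $R\colon\R^{dD}\to\R$ and $\delta\ge0$, put
\begin{align*}
\|R\|_{Z,\delta}=\sup\bigl\{|R(\bz)|:\ |\bz-Z(\bx)|\le\delta
\text{ for some }\bx\in[0,1]^d\bigr\}.
\end{align*}

\section{Main Results}
\label{sec:main}

\subsection{Differentiable Representation}

\begin{theorem}[Representation]
\label{thm:main}
Let $d\ge2$, $s_0>0$, and $\theta\in(0,1)$. There are $Q\in\N$, an almost Lipschitz
inner system with $Q$ terms, and $\bw_1,\dots,\bw_Q\in\Z^d$ with the following
properties.
\begin{enumerate}[(i)]
\item Let $0<s\le s_0$ and $r=\theta s/d$. There is a bounded linear map
$f\mapsto(g_1,\dots,g_Q)$ from $\Hc^s([0,1]^d)$ to $\Hc^r(\R)^Q$ such that
\eqref{eq:KA} and \eqref{eq:chain} hold for every $\bx\in[0,1]^d$.
\item Every continuous $f$ on $[0,1]^d$ satisfies \eqref{eq:KA} with continuous
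outer functions.
\end{enumerate}
\end{theorem}

By part (ii), the system retains the universality of Kolmogorov's theorem. By part
(i), the same system serves all smoothness levels up to $s_0$. The substance of the
theorem lies in the range $r\ge1$. There the representation is also numerically
stable: errors of size $\delta$ in the features change the output by
$O(\delta\|f\|_{\Hc^s})$.

The next theorem shows that $\theta$ cannot exceed one and that $Q$ cannot be
independent of $s_0$. Both parts are dimension counts of a classical kind
\citep{vitushkin,samadi}. We prove them in the form needed here.

\begin{theorem}[Lower bound]
\label{thm:lower}
Suppose that an inner system with $Q$ terms represents every $f\in\Hc^s([0,1]^d)$
with outer functions in $\Hc^r(\R)$. Then $r\le s/d$. If the system is almost
Lipschitz, then also $Q\ge r^{d-1}/d!$.
\end{theorem}

\begin{corollary}[Threshold for differentiability]
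\label{cor:threshold}
Let $d\ge2$ and $k\ge1$ be integers. If $s>kd$, some continuous inner system
represents every $f\in\Hc^s([0,1]^d)$ with outer functions in $C^k(\R)$. If $s<kd$,
no inner system does.
\end{corollary}

For $k=1$, this gives a system whose class of targets with Lipschitz outer
functions contains all functions of smoothness $s>d$. It thus addresses the
question of \citet{lai} when the inner system may be chosen. We make no claim about
their particular system with $2d+1$ terms.

\subsection{Statistical Consequence}

After the fixed transformation $\bx\mapsto(\Psi_q(\bx))_q$, every smooth regression
problem becomes a correctly specified additive model with smooth components. Let
$Y_i=f_0(X_i)+\zeta_i$, $i\le n$, where the $X_i$ are independent with law $P_X$ on
$[0,1]^d$, and the $\zeta_i$ are independent $\mathcal N(0,\sigma^2)$ variables,
independent of the $X_i$. Take the system and the exponents $s,r$ of
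Theorem~\ref{thm:main}. Divide an interval containing the ranges of all features
into $m_n=\lceil(n/\log n)^{1/(2r+1)}\rceil$ equal parts. Let $\mathcal G_n$ be the
linear space of functions $\sum_qg_q\circ\Psi_q$ in which each $g_q$ is a spline of
degree $\lceil r\rceil$ on this partition.

\begin{corollary}[Regression]
\label{cor:regression}
Let $\widehat f_n$ be a least squares estimator over $\mathcal G_n$, truncated to
$[-1,1]$. For $n\ge2$, uniformly in $P_X$,
\begin{align*}
\sup_{\|f_0\|_{\Hc^s}\le1}\mathbb E\,\|\widehat f_n-f_0\|^2_{L_2(P_X)}
\lesssim(\log n/n)^{2\theta s/(2\theta s+d)} .
\end{align*}
\end{corollary}

As $\theta\to1$, the exponent tends to the minimax exponent $2s/(2s+d)$ of
\citet{stone}. Only the outer layer is trained, and training is a linear problem.

\section{Construction and Proof Ideas}
\label{sec:ideas}

Several devices below are borrowed. Staggered staircases that encode the cell of a
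point are Kolmogorov's. Laying out a table along a line in lexicographic order,
with gaps filled by interpolation, is used for ReLU networks by \citet{shen}.
\citet{nagler} does so for Taylor coefficients with smooth connections, and decodes
them through Newton's difference calculus. Adding ever finer oscillations to an
embedding follows \citet{nash}, and the rapidly shrinking scales are typical of
Nash--Moser iterations. The new steps are in Sections~\ref{sec:thin},
\ref{sec:gates}, and~\ref{sec:level}.

\subsection{Matching the Target in a Neighborhood}

We build a lift and a ridge sum together, level by level. Each level moves the lift
slightly and adds a correction to the profiles.

It is not enough to match the target on the current surface $Z([0,1]^d)$. A later
move of size $P$ would then create an error of order $P$. A correction of that size
on a scale below $P$ has $\Hc^r$-norm of order at least $P^{1-r}$, which is not
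summable for $r\ge1$. We therefore match the target to a high order $K$ in
\emph{all} directions of $\R^{dD}$. Later moves then create only very small errors.
This also explains \eqref{eq:chain}: in the limit, the ridge sum and $f$ have the
same derivatives at every point of the surface.

The task at one level is thus to reproduce a different polynomial in $\bz$ on each
of $N$ cells. Polynomials are sums of ridge polynomials, but a profile sees only one
real number. This number has to carry both the value of a linear form and the index
of the cell.

\subsection{Thin Coordinates}
\label{sec:thin}

A linear form leaves room for the cell index if it takes few values. The forms must
also span the dual space, and $x$ itself takes all values. These demands are
compatible: a number with $L$ digits in base $b$ is a sum of $L$ numbers with one
nonzero digit each. However, digits are discontinuous. We obtain a continuous
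substitute by letting the basis of forms change along the curve.

\begin{proposition}[Thin coordinates]
\label{prop:thin}
Let $m,L\ge1$ be integers and $D=m+(m+1)L$. There are a constant $C$ and a finite
family $\Bc$ of bases of the dual of $\R^D$, all consisting of integer forms, as
follows. For each integer $b\ge2$ there is a union $T\subseteq\Z$ of at most $Cb$
residue classes modulo $b^L$ with this property. For all $A,P>0$ and every
$A$-Lipschitz curve $z=(v,y)\colon[0,1]\to\R^m\times\R^{D-m}$, there is a
$CA$-Lipschitz curve $\hat z=(v,\hat y)$ with $|\hat z-z|\le CP$ such that, for
every $x$, some basis $(\lambda_1,\dots,\lambda_D)\in\Bc$ satisfies
\begin{align*}
\bigl\lfloor b^L\lambda_\nu(\hat z(x))/P\bigr\rfloor\in T,\qquad\nu=1,\dots,D.
\end{align*}
\end{proposition}

The proof replaces the curve $L$ times by a path along a grid, on the scales
$P,P/b,\dots,P/b^{L-1}$, with grids in general position. At a given $x$, the
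directions of motion on the different scales are linearly independent. Each form of
the dual basis sees motion on at most one scale, so only one of its digits is
unrestricted. The components $v$ are left unchanged, and $T$ does not depend on the
curve.

\subsection{Addresses}

A monomial of degree below $K$ involves fewer than $K$ forms. Let $T_K$ be the set
of integers congruent modulo $b^L$ to a sum of at most $K$ elements of $T$,
including the empty sum. If $L$ is much larger than $K$, this set has many disjoint
translates.

\begin{proposition}[Addresses]
\label{prop:address}
Fix $C$ and positive integers $K,L,M$ with $L>2K+1$. Let $b$ be sufficiently large,
let $T$ be a union of at most $Cb$ residue classes modulo $b^L$, and let
$N\le b^{L-2K-1}$. There is a positive multiple $\xi$ of $M$ with $\xi N\le b^L$
such that the sets $\xi\kappa+T_K$, $\kappa=0,\dots,N-1$, are pairwise disjoint.
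\end{proposition}

We take $\kappa$ to be the lexicographic index of a cell. It is a sum of
contributions from the $d$ coordinates, as \eqref{eq:KA} requires. For large $L$, a
table for $N$ cells needs only $N^{1+o(1)}$ positions. This yields the exponent
$s/d$.

\subsection{Gated Tables}
\label{sec:gates}

A continuous feature must pass through positions that belong to other cells. A
table may also belong to a basis that is not thin at the current point. In both
cases its output has to be suppressed. Finite differences do this, because
$\Delta_hg$ vanishes identically when $h$ is a period of $g$.

Let $w>0$ and let $P$ be a positive integer multiple of $w$. \emph{Slots} of spacing
$w$ are the closed intervals of radius $w/4$ around the points of a translate of
$w\Z$. A \emph{table} is a $P$-periodic function on the union of the slots that is a
polynomial of degree below $K$ on each slot.

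\begin{proposition}[Gated tables]
\label{prop:gate}
Let $K,k\ge1$ be integers and $\Dc_h=\sum_{i=1}^{k+K}(-1)^{i-1}\Delta_h^i/i$. There
is $C=C(K,k)$ as follows. For each table $\phi$ there is a $P$-periodic
$g\in C^\infty(\R)$, linear in $\phi$, with
$\|g^{(m)}\|_\infty\le C\|\phi\|_\infty w^{-m}$ for $0\le m\le K$. The function
$G(t,\bh)=(\Dc_{h_1}\cdots\Dc_{h_k}g)(t)$ is $P$-periodic in each argument, and
\begin{enumerate}[(i)]
\item $G(t,\bh)=\phi(t)\prod_{i=1}^k(h_i/w)$ if $t$ lies in a slot and
$|\bh|\le w/C$;
\item $|G(t,\bh)|\le C\|\phi\|_\infty(\delta/w)^K$ for every $t$, if at least $K$ of
the steps $h_i$ lie within $\delta$ of $P\Z$.
\end{enumerate}
\end{proposition}

The function $G$ is a fixed linear combination of terms $g(t+\sum_im_ih_i)$ with
bounded integers $m_i$. It is therefore a ridge sum. Six components of each curve,
called \emph{gates}, will supply the steps. They select the correct tables through
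weights that sum to one up to order $K$.

\subsection{One Level}
\label{sec:level}

Together, the three tools approximate an arbitrary smooth function of all lifted
variables near a slightly perturbed surface.

\begin{proposition}[Matching to high order]
\label{prop:level}
Let $d,K\ge1$ be integers and $\eps\in(0,1)$. There are $D$, a finite set
$\Omega\subset\Z^{dD}$, and $C_0\ge2$ with the following property. Let $Z$ be an
$A$-Lipschitz lift of dimension $D$, where $A\ge1$. Let $0<P\le1$ and let
$n\ge C_0A/P$ be real. Put
\begin{align*}
H=A/n,\qquad\ell=Pn^{-d-\eps}.
\end{align*}
There are a $C_0A$-Lipschitz lift $Z'$ with $|Z'-Z|\le C_0P$ and a linear map that
sends each $R\in C^\infty(\R^{dD})$ with $\|\nabla^KR\|_\infty<\infty$ to smooth
profiles $(g_\omega)_{\omega\in\Omega}$, whose ridge sum $G$ satisfies
\begin{align}
\|g_\omega^{(m)}\|_\infty&\le C_0\,\eta(R)\,\ell^{-m},&&0\le m\le K,
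\label{eq:profile}\\
\|R-G\|_{Z',\delta}&\le C_0\bigl(\rem(R)+\eta(R)(\delta/\ell)^K\bigr),
&&0\le\delta\le\ell/C_0 .
\label{eq:match}
\end{align}
Here $\rem(R)=H^K\|\nabla^KR\|_\infty$ and $\eta(R)=\|R\|_{Z',H}+\rem(R)$.
\end{proposition}

Two features make the proposition suitable for iteration. First, $R$ may depend on
the gates and on all other auxiliary variables, so the error of one level is an
admissible target for the next. Second, the exponent in $\ell$ involves $d$ but not
$D$ or $K$, since only cells visited by the surface need an address.

\subsection{Completing the Proof}

We apply Proposition~\ref{prop:level} along a rapidly growing sequence of
resolutions. At each level the target is a new function $F_k$ plus the error left by
the earlier levels.

\begin{proposition}[Iteration]
\label{prop:iterate}
Let $s_0>0$, $0<\eps\le1/4$, and $\Lambda\ge(d+2)/\eps$, and let
$K\ge2(\Lambda s_0+1)/\eps$ be an integer. Take $D,\Omega,C_0$ from
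Proposition~\ref{prop:level}. There is $n_*\ge2$ such that, for every sequence with
$n_1\ge n_*$ and $n_{k+1}=n_k^\Lambda$, some almost Lipschitz lift $Z$ has the
following property. If $F_k\in C^\infty(\R^d)$ satisfy
\begin{align}
\label{eq:admissible}
\|F_k\|_\infty\le1,\qquad\|\nabla^KF_k\|_\infty\le n_k^{(1-\eps)K},
\end{align}
then there are ridge sums $G_k$ with direction set $\Omega$ whose profiles depend
linearly on $(F_1,\dots,F_k)$ and satisfy
\begin{align}
\label{eq:levelprofile}
\|g_{k,\omega}^{(m)}\|_\infty\le3C_0\bigl(\|F_k\|_\infty+n_k^{-s_0}\bigr)
n_k^{(d+2\eps)m},\qquad0\le m\le K .
\end{align}
Moreover, $R_k=\sum_{i\le k}(F_i-G_i)$ and its partial derivatives of order below
$s_0$ tend to zero uniformly on the image of $Z$.
\end{proposition}

One such sequence of resolutions is too sparse to give the best exponent. We
therefore split $f$ into narrow frequency bands and distribute the bands cyclically
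among finitely many lifts. A band handled at resolution $n$ has amplitude about
$n^{-s}$ and produces profiles on a scale of about $n^{-d}$. Its contribution to the
$\Hc^r$-norm is about $n^{dr-s}$, which is summable for $r<s/d$.
Appendix~\ref{app:main} carries out this calculation.

\section{Discussion}
\label{sec:discussion}

Continuity of the inner functions does not limit the smoothness of the outer
functions, up to an arbitrarily small loss in the exponent. All irregularity in
\eqref{eq:KA} can be placed in a fixed layer, and it cancels in the derivatives as
well as in the values.

The result has three limitations. First, $Q$ is very large and we have not tried to
reduce it. The theorem concerns what can be represented and does not provide a
practical architecture. Second, the construction does not cover the endpoint
$r=s/d$. Third, our inner functions are not shown to be Lipschitz or monotone. Their
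Lipschitz bound grows by a constant factor at each level, because thin coordinates
require the curve to change direction on each scale. By \citet{henkin} they cannot
be continuously differentiable. We do not know whether the logarithmic factor in
their modulus of continuity can be removed when $r>1$.

\appendix

\section{Elementary Tools}

\begin{lemma}[Grid paths]
\label{lem:grid}
Let $A,P>0$ and let $u\colon[0,1]\to\R^m$ be $A$-Lipschitz. There is a
$2mA$-Lipschitz curve $\tilde u$ with $|\tilde u-u|\le2P$ such that, on each
interval of length at most $P/(2mA)$, all but at most one of the components of
$\tilde u$ are constant with values in $P\Z$.
\end{lemma}

\begin{proof}
Extend $u$ as a constant beyond $1$. Put $t_i=iP/A$ and
$u_i=P\lfloor u(t_i)/P\rfloor$, componentwise. The components of $u_{i+1}-u_i$ lie
in $\{-P,0,P\}$. Divide $[t_i,t_{i+1}]$ into $2m$ equal parts. On part $2\nu-1$,
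move component $\nu$ linearly from its value in $u_i$ to its value in $u_{i+1}$.
On the even parts, do not move. The speed is at most $2mA$, and both $u_i$ and
$u_{i+1}$ are within $2P$ of $u(t)$ for $t\in[t_i,t_{i+1}]$. An interval of length
$P/(2mA)$ meets the interior of at most one odd part.
\end{proof}

\begin{lemma}[Derivative bounds]
\label{lem:bounds}
\leavevmode
\begin{enumerate}[(i)]
\item For $R\in C^K(\R^N)$, $\rho>0$, and $\|\bal\|_1<K$,
\begin{align*}
\rho^{\|\bal\|_1}|\partial^{\bal}R(\bz)|\le C(N,K)
\Bigl(\sup_{|\bz'-\bz|\le\rho}|R(\bz')|+\rho^K\|\nabla^KR\|_\infty\Bigr).
\end{align*}
\item If $\ell\le1$ and $\|g^{(m)}\|_\infty\le\eta\ell^{-m}$ for
$0\le m\le\lceil r\rceil$, then $\|g\|_{\Hc^r}\le2\eta\ell^{-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the right-hand side bounds the Taylor polynomial of degree $K-1$ on the
ball of radius $\rho$. Rescale the ball and use the equivalence of norms on
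polynomials of fixed degree. In (ii), with $m=\lceil r\rceil-1$, we have
$|g^{(m)}(t)-g^{(m)}(t')|\le\eta\ell^{-m}\min\{2,|t-t'|/\ell\}
\le2\eta\ell^{-r}|t-t'|^{r-m}$.
\end{proof}

\begin{lemma}[Polynomial identities]
\label{lem:identities}
\leavevmode
\begin{enumerate}[(i)]
\item \emph{Polarization.} For $m\ge0$ and all real $t_0,\dots,t_m$,
\begin{align*}
t_1\cdots t_m=\frac1{m!}\sum_{V\subseteq\{1,\dots,m\}}(-1)^{m-|V|}
\Bigl(t_0+\sum_{i\in V}t_i\Bigr)^m .
\end{align*}
\item \emph{Gregory--Newton formula.} If $g$ is a polynomial of degree at most $m$,
then $hg'=\sum_{i=1}^m(-1)^{i-1}\Delta_h^ig/i$.
\item \emph{Selectors.} Let $1\le\pi\le\Pi$ and $K\ge1$ be integers. There is a
polynomial $S_\pi$ such that $S_\pi-1$ vanishes to order $K$ at $\pi$, and $S_\pi$ is
a linear combination of the polynomials
$t^i\prod_{\pi'\in\{0,\dots,\Pi\}\setminus\{\pi\}}(t-\pi')^K$, $0\le i<K$.
\end{enumerate}
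\end{lemma}

\begin{proof}
The right-hand side of (i) is $\Delta_{t_1}\cdots\Delta_{t_m}$ applied to $t^m/m!$.
For (ii), the operator $\Delta_h=\exp(h\,d/dt)-1$ is nilpotent on polynomials of
degree at most $m$, so the series for $\log(1+\Delta_h)$ terminates. For (iii),
multiply the product over $\pi'$ by the Taylor polynomial of degree $K-1$ of its
reciprocal at $\pi$.
\end{proof}

\section{Proofs of the Propositions in Section~\ref{sec:ideas}}

\subsection{Proof of Proposition~\ref{prop:thin}}

Constants depend only on $m$ and $L$. Put $D'=(m+1)L$. For $l=0,\dots,L-1$, choose
integer matrices $B_l\in\Z^{D'\times m}$ and $E_l\in\Z^{D'\times D'}$ such that all
their columns are distinct points of the curve $t\mapsto(1,t,\dots,t^{D'-1})$. Any
$D'$ of these columns are linearly independent. In particular, each $E_l$ is
invertible.

Put $P_l=Pb^{-l}$ and $y^{(0)}=y$. Given $y^{(l)}$, apply Lemma~\ref{lem:grid} with
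mesh $P_l$ to the curve $E_l^{-1}(y^{(l)}-B_lv)$. Call the result $\tilde u_l$ and
set
\begin{align*}
y^{(l+1)}=B_lv+E_l\tilde u_l .
\end{align*}
This step moves the curve by $O(P_l)$ and multiplies its Lipschitz bound by a
constant. Hence $\hat z=(v,y^{(L)})$ is $O(A)$-Lipschitz, $|\hat z-z|\lesssim P$, and
\begin{align}
\label{eq:later}
|\hat z-(v,y^{(l+1)})|\lesssim P_{l+1},\qquad l=0,\dots,L-1 .
\end{align}

We next define $\Bc$. Choose one column $e_l$ of each $E_l$. Let $V_l\subset\R^D$ be
spanned by the $m+1$ vectors $(0,e_l)$ and $(\delta_i,B_l\delta_i)$, $i\le m$, where
$\delta_i$ is the $i$th unit vector of $\R^m$. Over all $l$ these are $D'$ vectors
whose second components are linearly independent. Together with the vectors
$(\delta_i,0)$ they form a basis of $\R^D$. The dual basis is rational, and we scale
it to consist of integer forms. Each of its forms vanishes on $V_l$ for all but at
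most one $l$. Let $\Bc$ consist of these dual bases, for all choices of
$e_0,\dots,e_{L-1}$.

Fix $x$. For each $l$, at most one component of $\tilde u_l(x)$ lies outside
$P_l\Z$. Let $e_l$ be the corresponding column of $E_l$, or any column if there is
no such component. Then
\begin{align*}
\bigl(v(x),y^{(l+1)}(x)\bigr)\in V_l+P_l\Z^D .
\end{align*}
Let $\lambda$ belong to the associated basis and put $t=\lambda(\hat z(x))/P$. If
$\lambda$ vanishes on $V_l$, then \eqref{eq:later} gives
$\dist(b^lt,\Z)\le C_1/b$ for an integer constant $C_1$. The digit
$\lfloor b^{l+1}t\rfloor\bmod b$ is then at most $C_1$ or at least $b-C_1$. The
digits for $l=0,\dots,L-1$ are the base-$b$ digits of $\lfloor b^Lt\rfloor\bmod b^L$.
Let $T$ be the set of integers for which all but at most one of these $L$ digits obey
this restriction. It consists of at most $Lb(2C_1+1)^{L-1}$ residue classes and
contains $\lfloor b^Lt\rfloor$. \qed

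\subsection{Proof of Proposition~\ref{prop:address}}

The difference set $T_K-T_K$ has at most $(Cb+1)^{2K}$ elements in $(0,b^L)$, and
each has at most $L\log_2b$ prime divisors. By Chebyshev's estimate, the number of
primes up to $b^{2K+1}/M$ is at least a constant times $b^{2K+1}/\log b$. For large
$b$, one of these primes divides none of those elements. Let $\xi$ be $M$ times this
prime. Then $\xi N\le b^L$. For $0\le\kappa'<\kappa<N$, the number
$\xi(\kappa-\kappa')$ lies in $(0,b^L)$ and is divisible by the prime. It therefore
does not belong to $T_K-T_K$. \qed

\subsection{Proof of Proposition~\ref{prop:gate}}

Fix a smooth function $\chi$ that equals one on $[-1/3,1/3]$ and is supported in
$(-1/2,1/2)$. For a slot with center $t_j$, let $\Phi_j$ be the polynomial that
vanishes to order $k$ at zero and satisfies $\Phi_j^{(k)}(t)=\phi(t_j+wt)$ for
$|t|\le1/4$. Its degree is below $k+K$ and its coefficients are
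$O(\|\phi\|_\infty)$. Define
\begin{align*}
g(t)=\sum_j(\chi\Phi_j)\bigl((t-t_j)/w\bigr).
\end{align*}
The summands have disjoint supports. This gives the derivative bounds. Linearity and
periodicity of $g$ are clear, and $G$ inherits the periodicity.

For (i), $G(t,\bh)$ uses values of $g$ only within distance $k(k+K)|\bh|$ of $t$.
For $C\ge12k(k+K)$ these points lie within $w/3$ of the center of the slot, where
$g$ is a polynomial. By Lemma~\ref{lem:identities}(ii),
$G(t,\bh)=h_1\cdots h_k\,g^{(k)}(t)$, and $g^{(k)}(t)=w^{-k}\phi(t)$.

For (ii), the operators commute, so by periodicity we may assume
$|h_1|,\dots,|h_K|\le\delta$. Each $\Dc_h$ is $\Delta_h$ composed with a fixed
combination of translations. Hence
$|G|\lesssim\|\Delta_{h_1}\cdots\Delta_{h_K}g\|_\infty
\le\delta^K\|g^{(K)}\|_\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:level}}

All constants depend only on $d,K,\eps$, and $C_0$ is chosen last. Rounding $n$ up
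changes $\ell$ by a bounded factor and does not increase $H$, so we assume that $n$
is an integer.

\medskip
\noindent\textit{Step 1: Parameters}

\medskip
\noindent
Choose $L>2K+1$ with $dL/(L-2K-1)\le d+\eps$. Take $D$ and $\Bc$ from
Proposition~\ref{prop:thin} with $m=11$. Name the components of each curve
\begin{align*}
(x,\ u_0,u_1,u_2,u_3,\ \gamma_1,\gamma_1',\gamma_2,\gamma_2',\gamma_3,\gamma_3',\ y),
\qquad y\in\R^{D-11}.
\end{align*}
The $u_e$ will carry addresses, and $(\gamma_\tau,\gamma_\tau')$ is the $\tau$th
\emph{pair} of gates. Put $M=4(2K+d)$. A \emph{pattern} is an element of
$\{0,1,2,3\}\times\Bc\times(\Z/M\Z)^D$. We number the patterns $1,\dots,\Pi$ and
take the selectors $S_\pi$ of Lemma~\ref{lem:identities}(iii).

For $\ba\in\{0,\dots,n\}^d$, let $\kappa(\ba)=\sum_pa_p(n+1)^{p-1}$. This is a
bijection onto $\{0,\dots,N-1\}$, where $N=(n+1)^d$. Let $b$ be the least multiple
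of $M$ with $b^{L-2K-1}\ge N$, and put $\varrho=Pb^{-L}$. Since
$N\le b^L\lesssim n^{d+\eps}$,
\begin{align}
\label{eq:unit}
\ell\lesssim\varrho\le P/n\le H .
\end{align}
As $n\ge C_0$, we may assume that $b$ is large. Take $T$ and $\xi$ from
Propositions~\ref{prop:thin} and~\ref{prop:address}.

Finally, let $\varrho'=c\varrho$ with a small constant $c\le1$. We require that a
displacement of norm at most $(\Pi+1)\varrho'$ changes each form occurring in $\Bc$
by at most $\varrho/2$. We also require that Proposition~\ref{prop:gate}(i), with
$w=M\varrho$, applies to steps of size at most $(\Pi+1)\varrho'$ for every
$k\le6dK(\Pi+1)$.

\medskip
\noindent\textit{Step 2: Addresses and thin coordinates}

\medskip
\noindent
Fix $p$. Replace the ten address and gate components of $z_p$ by the grid path of
Lemma~\ref{lem:grid} with mesh $P$. Let $\sigma_e$ be the continuous function that
equals $a$ on $\{x:|nx-a|\le2/3\}$ for each integer $a\equiv e\pmod2$ and is linear
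between these intervals. Add $\xi\varrho(n+1)^{p-1}\sigma_e(x)$ to $u_e$. Because
$\xi\varrho N\le P$, this term is bounded by $P$ on $[0,1]$ and has slope at most
$3P\le3A$. Then apply Proposition~\ref{prop:thin}, which changes only $y$. The
resulting curve $\hat z_p$ is $O(A)$-Lipschitz and within $O(P)$ of $z_p$.

\medskip
\noindent\textit{Step 3: Opening the gates}

\medskip
\noindent
Put $h=1/\lceil C_1A/\varrho\rceil$ and
$I_i=[(i-\frac43)h,(i+\frac13)h]\cap[0,1]$ for $i=1,\dots,1/h$. By \eqref{eq:unit},
a large constant $C_1$ ensures the following on each $I_i$. At least nine components
of the grid path are constant with values in $P\Z$; we say that they \emph{rest}.
The quantity $nx$ varies by at most $1/6$. Each form occurring in $\Bc$ varies along
$\hat z_p$ by at most $\varrho/2$.

We attach data to $I_i$. Its \emph{address} $a\in\{0,\dots,n\}$ is an integer
nearest to $nih$, so $|nx-a|\le2/3$ on $I_i$. Of the two indices $e\equiv a\pmod2$,
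choose one whose grid component rests. Then
\begin{align}
\label{eq:address}
u_e(x)\equiv\xi\varrho(n+1)^{p-1}a\pmod P,\qquad x\in I_i .
\end{align}
Choose a basis $(\lambda_\nu)$ as in Proposition~\ref{prop:thin} at the point $ih$,
and put $j_\nu=\lfloor\lambda_\nu(\hat z_p(ih))/\varrho\rfloor\in T$. The pattern of
$I_i$ consists of $e$, this basis, and the residues of the $j_\nu$ modulo $M$.

At least two pairs of gates rest on $I_i$. Assign one of them to $I_i$, different
from the pair assigned to $I_{i-1}$. Only consecutive intervals meet, so the
intervals assigned to one pair are disjoint. If $I_i$ has pattern $\pi$, add to its
pair $\varrho'$ times the following path. To the left of $(i-1)h$, move at constant
speed from $(0,0)$ through $(\pi,0)$ to $(\pi,\pi)$. Stay there on $[(i-1)h,ih]$.
To the right of $ih$, return along the same route. Each move takes time $h/3$, and
parts outside $[0,1]$ are discarded. The added speed is $O(\varrho'/h)=O(A)$.

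This defines $z_p'$ and hence $Z'$. The lift $Z'$ is $O(A)$-Lipschitz, lies within
$O(P)$ of $Z$, and does not depend on $R$. By the choice of $\varrho'$,
\begin{align}
\label{eq:near}
|\lambda_\nu(z)-\varrho j_\nu|\le2\varrho
\qquad\text{whenever }x\in I_i\text{ and }|z-z_p'(x)|\le\varrho' .
\end{align}

\medskip
\noindent\textit{Step 4: The tables}

\medskip
\noindent
Write $\eta=\eta(R)$. Let $\bz_{\ba}=Z'(\ba/n)$, and let $R_{\ba}$ be the Taylor
polynomial of $R$ of degree $K-1$ at $\bz_{\ba}$.

A \emph{label} consists of a nonempty set $\Theta\subseteq\{1,2,3\}$ and a pattern
$\pi_\tau$ for each $\tau\in\Theta$. Its \emph{leading pattern} is
$\pi_{\min\Theta}$, and its \emph{weight} is the polynomial
\begin{align*}
(-1)^{|\Theta|-1}\prod_{\tau\in\Theta}
S_{\pi_\tau}(\gamma_\tau/\varrho')\,S_{\pi_\tau}(\gamma_\tau'/\varrho').
\end{align*}
Fix a tuple $\bmu=(\mu_1,\dots,\mu_d)$ of labels. Let $W_{\bmu}$ be the product of
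their weights, where $\mu_p$ uses the gates of the $p$th curve. The leading patterns
provide indices $e_1,\dots,e_d$, a basis $\lambda_1,\dots,\lambda_{dD}$ of the dual
of $\R^{dD}$, and a residue modulo $M$ for each basis form. Expand
\begin{align}
\label{eq:expand}
R_{\ba}(\bz)=\sum_\iota c_{\ba,\iota}\prod_{i=1}^m\lambda_{\iota_i}(\bz-\bz_{\ba}),
\end{align}
where $\iota$ runs over the nondecreasing sequences $(\iota_1,\dots,\iota_m)$ of
length $0\le m<K$. Lemma~\ref{lem:bounds}(i) gives
$|c_{\ba,\iota}|\lesssim\eta H^{-m}$.

Fix also $\iota$ and $V\subseteq\{1,\dots,m\}$. Define the integer forms
\begin{align*}
\lambda=\sum_{i\in V}\lambda_{\iota_i},\qquad
U(\bz)=\lambda(\bz)+\sum_{p=1}^du_{p,e_p},
\end{align*}
where $u_{p,e}$ is the component $u_e$ in the $p$th block of $\bz$. Let $j_*$ be the
sum of the residues of the forms $\lambda_{\iota_i}$, $i\in V$. Since $Z'$ is
$O(A)$-Lipschitz, there is a constant $C_2$ such that
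\begin{align}
\label{eq:C2}
|\lambda(Z'(\bx)-\bz_{\ba})|+2K\varrho\le C_2H
\qquad\text{whenever }|n\bx-\ba|\le1 .
\end{align}
An \emph{entry} is a pair $(\ba,j)$ with
\begin{align*}
j\in T_K,\qquad j\equiv j_*\pmod M,\qquad|\varrho j-\lambda(\bz_{\ba})|\le C_2H .
\end{align*}
Its \emph{position} is $\varrho(\xi\kappa(\ba)+j)$. All positions lie in one translate
of $M\varrho\Z$, and $P$ is a multiple of $M\varrho$. Distinct entries have distinct
positions modulo $P$. For different $\ba$ this is Proposition~\ref{prop:address}.
For equal $\ba$ it follows from $2C_2H\le2C_2P/C_0<P$.

We can therefore define a table $\phi$ with spacing $M\varrho$ by
\begin{align}
\label{eq:table}
\phi\bigl(\varrho(\xi\kappa(\ba)+j)+t\bigr)
=\frac{(-1)^{m-|V|}}{m!}\,c_{\ba,\iota}
\bigl(t+\varrho j-\lambda(\bz_{\ba})\bigr)^m,\qquad|t|\le M\varrho/4,
\end{align}
for each entry, extended $P$-periodically and set to zero on the other slots. By
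\eqref{eq:unit}, $\|\phi\|_\infty\lesssim\eta$.

\medskip
\noindent\textit{Step 5: The ridge sum}

\medskip
\noindent
By Lemma~\ref{lem:identities}(iii), $W_{\bmu}$ is a fixed linear combination of
products of at most $6dK(\Pi+1)$ factors $(\gamma-\pi'\varrho')/\varrho'$, where
$\gamma$ is a gate and $0\le\pi'\le\Pi$. Whenever a label in $\bmu$ lists a pair
$\tau$, each product contains at least $K$ copies of this factor for both gates of
that pair and for every $\pi'\ne\pi_\tau$.

For a product with $k$ factors, apply Proposition~\ref{prop:gate} to $\phi$.
Substitute $t=U(\bz)$, take the numerators $\gamma-\pi'\varrho'$ as the steps, and
multiply by the constant $(M\varrho/\varrho')^k$. Combine the results with the
coefficients of $W_{\bmu}$ and sum over $\iota$ and $V$. Call the outcome
$G_{\bmu}$, and put $G=\sum_{\bmu}G_{\bmu}$.

Each direction in $G$ is a form $U$ plus a bounded integer combination of gates.
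The directions thus lie in a finite set $\Omega$ that depends only on $d,K,\eps$.
Each profile is a bounded combination of translates of the functions in
Proposition~\ref{prop:gate}. The profiles are linear in $R$, and \eqref{eq:profile}
follows from $\|\phi\|_\infty\lesssim\eta$ and \eqref{eq:unit}.

\medskip
\noindent\textit{Step 6: Evaluation near the surface}

\medskip
\noindent
Let $|\bz-Z'(\bx)|\le\delta\le\ell/C_0$. For large $C_0$ we have
$\delta\le\varrho'\le H$. A pair of the $p$th curve is \emph{active} if it is
assigned to an interval containing $x_p$. This interval is then unique. Call $\bmu$
\emph{correct} if, for each $p$, every pair $\tau$ listed in $\mu_p$ is active and
$\pi_\tau$ is the pattern of its interval.

Suppose that $\bmu$ is not correct, and consider a listed pair $\tau$ that violates
the condition. If it is not active, it follows the grid path, so one of its gates
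lies in $P\Z$ at $Z'(\bx)$. If it is active with pattern $\pi\ne\pi_\tau$, then by
Step~3 either $\gamma_\tau'\equiv0$ or $\gamma_\tau\equiv\pi\varrho'$ modulo $P$ at
$Z'(\bx)$. In all cases, each product in Step~5 has $K$ steps within $\delta$ of
$P\Z$ at $\bz$. Proposition~\ref{prop:gate}(ii) gives
\begin{align}
\label{eq:wrong}
|G_{\bmu}(\bz)|\lesssim\eta(\delta/\ell)^K .
\end{align}

Now suppose that $\bmu$ is correct. For each $p$, take the interval of the pair
that supplies the leading pattern of $\mu_p$. These intervals provide an address
vector $\ba$ with $|n\bx-\ba|\le1$ and integers $j_1,\dots,j_{dD}\in T$. By
\eqref{eq:address},
\begin{align*}
\sum_pu_{p,e_p}\equiv\varrho\xi\kappa(\ba)+t_0\pmod P
\qquad\text{for some }|t_0|\le d\varrho .
\end{align*}
Given $\iota$ and $V$, put $j=\sum_{i\in V}j_{\iota_i}$. Then $j\in T_K$,
$j\equiv j_*\pmod M$, and $|\lambda(\bz)-\varrho j|\le2K\varrho$ by \eqref{eq:near}.
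The last bound also holds at $Z'(\bx)$, so \eqref{eq:C2} shows that $(\ba,j)$ is an
entry. Modulo $P$, the value $U(\bz)$ differs from its position by
$t=t_0+\lambda(\bz)-\varrho j$, and $|t|\le(2K+d)\varrho=M\varrho/4$. Thus
\eqref{eq:table} yields
\begin{align*}
\phi(U(\bz))=\frac{(-1)^{m-|V|}}{m!}\,c_{\ba,\iota}
\Bigl(t_0+\sum_{i\in V}\lambda_{\iota_i}(\bz-\bz_{\ba})\Bigr)^m .
\end{align*}
The number $t_0$ does not depend on $V$. By Lemma~\ref{lem:identities}(i) and
\eqref{eq:expand}, the sum of these values over $V$ and $\iota$ is $R_{\ba}(\bz)$.
Each active gate of $\bz$ is congruent modulo $P$ to a number $\bar\gamma$ in
$[-\varrho',(\Pi+1)\varrho']$, within $\delta$ of the value added in Step~3.
Proposition~\ref{prop:gate}(i) and Taylor's theorem now give
\begin{align}
\label{eq:right}
G_{\bmu}(\bz)=W_{\bmu}(\bar\gamma)R_{\ba}(\bz)
=W_{\bmu}(\bar\gamma)R(\bz)+O(\rem(R)).
\end{align}

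It remains to sum the weights. For an active pair $\tau$ of the $p$th curve with
pattern $\pi$, let
$w_{p,\tau}=S_\pi(\bar\gamma_\tau/\varrho')S_\pi(\bar\gamma_\tau'/\varrho')$. These
numbers are bounded. For each $p$, the point $x_p$ lies in some $[(i-1)h,ih]$, and
the pair assigned to $I_i$ has $w_{p,\tau}=1+O((\delta/\ell)^K)$. By
inclusion--exclusion,
\begin{align*}
\sum_{\bmu\text{ correct}}W_{\bmu}(\bar\gamma)
=\prod_{p=1}^d\Bigl(1-\prod_{\tau\text{ active}}(1-w_{p,\tau})\Bigr)
=1+O\bigl((\delta/\ell)^K\bigr).
\end{align*}
Since $|R(\bz)|\le\eta$, this identity, \eqref{eq:wrong}, and \eqref{eq:right}
prove \eqref{eq:match}. \qed

\subsection{Proof of Proposition~\ref{prop:iterate}}

Put $P_k=n_k^{-\eps}$, $\ell_k=n_k^{-d-2\eps}$, $H_k=C_0^{k-1}/n_k$, and
$\delta_k=3C_0P_{k+1}$. Throughout, $n_*$ is large in terms of the fixed
parameters. Since $n_k\ge n_*^k$, we may assume that
\begin{align*}
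C_0^k\le n_k^{\eps/2},\qquad H_k\le n_k^{-1+\eps/2}\le P_k,\qquad P_{k+1}\le P_k/2 .
\end{align*}

\medskip
\noindent\textit{Step 1: The lift}

\medskip
\noindent
Let $Z_0$ be the lift with curves $x\mapsto(x,0,\dots,0)$. Obtain $Z_k$ from
$Z_{k-1}$ by Proposition~\ref{prop:level} with $(A,P,n)=(C_0^{k-1},P_k,n_k)$. The
hypothesis holds because $C_0^kn_k^\eps\le n_k$. The lift $Z_k$ is
$C_0^k$-Lipschitz, and the sequence converges uniformly to a lift $Z$ with
\begin{align}
\label{eq:tail}
|Z-Z_k|\le2C_0P_{k+1}.
\end{align}
Given $t=|\bx-\by|>0$, take the least $k\ge0$ with $P_{k+1}\le t$. Then
$|Z(\bx)-Z(\by)|\le(C_0^k+4C_0)t$. If $k\ge1$, then $P_k>t$, so
$\Lambda^{k-1}\eps\log n_1<\log(1/t)$. Hence
$C_0^k\lesssim(1+\log(1/t))^{\log C_0/\log\Lambda}$, and $Z$ is almost Lipschitz.

\medskip
\noindent\textit{Step 2: The residuals}

\medskip
\noindent
Let $R_0=0$, and let $G_k$ be the ridge sum that Proposition~\ref{prop:level}
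assigns at level $k$ to $R=R_{k-1}+F_k$. We prove by induction that
\begin{align}
\label{eq:induction}
\|\nabla^KR_k\|_\infty\le n_{k+1}^{(1-\eps)K},\qquad
\|R_k\|_{Z_k,\delta_k}\le n_{k+1}^{-s_0}.
\end{align}
This is trivial for $k=0$. Assume it for $k-1$. With \eqref{eq:admissible}, it gives
\begin{align*}
\rem(R)\le2H_k^Kn_k^{(1-\eps)K}\le2n_k^{-\eps K/2}\le2n_k^{-\Lambda s_0-1}.
\end{align*}
Since $H_k+C_0P_k\le\delta_{k-1}$, we also have
$\|R_{k-1}\|_{Z_k,H_k}\le n_k^{-s_0}$. Therefore
\begin{align*}
\eta(R)\le\|F_k\|_\infty+3n_k^{-s_0}\le4,
\end{align*}
and \eqref{eq:profile} yields \eqref{eq:levelprofile}. It follows that
\begin{align*}
\|\nabla^KR_k\|_\infty\le2n_k^K+O\bigl(n_k^{(d+2\eps)K}\bigr)
\le n_k^{(d+2)K}\le n_{k+1}^{(1-\eps)K}.
\end{align*}
Next, $\delta_k/\ell_k=3C_0n_k^{d+2\eps-\eps\Lambda}\le3C_0n_k^{-3/2}
\le1/n_k\le1/C_0$. So \eqref{eq:match} applies and gives
\begin{align*}
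\|R_k\|_{Z_k,\delta_k}\le C_0\bigl(2n_k^{-\Lambda s_0-1}+4n_k^{-K}\bigr)
\le n_k^{-\Lambda s_0}=n_{k+1}^{-s_0}.
\end{align*}
This proves \eqref{eq:induction}.

By \eqref{eq:tail}, the ball of radius $1/n_{k+1}$ around $Z(\bx)$ lies within
$\delta_k$ of $Z_k(\bx)$. For $\|\bal\|_1<s_0$, Lemma~\ref{lem:bounds}(i) and
\eqref{eq:induction} imply
\begin{align*}
|\partial^{\bal}R_k(Z(\bx))|\lesssim n_{k+1}^{\|\bal\|_1}
\bigl(n_{k+1}^{-s_0}+n_{k+1}^{-\eps K}\bigr).
\end{align*}
As $\eps K\ge s_0$, this tends to zero uniformly in $\bx$. \qed

\section{Proofs of the Main Results}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textit{Step 1: The inner system}

\medskip
\noindent
Choose $\eps\in(0,1/4]$ with
\begin{align}
\label{eq:eps}
(1-\eps)^2>\theta(1+2\eps/d).
\end{align}
Choose an integer $J$ with $\Lambda:=(1-\eps)^{-J}\ge(d+2)/\eps$. Then fix
$K,D,\Omega,n_*$ as in Proposition~\ref{prop:iterate}. Define $t_0=n_*$ and
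$t_i=t_{i-1}^{1/(1-\eps)}$. For $j=1,\dots,J$, the sequence $n_k=t_{j+(k-1)J}$
satisfies $n_{k+1}=n_k^\Lambda$ and yields an almost Lipschitz lift $Z^{(j)}$.

The terms of the system are indexed by $q=(j,\omega)\in\{1,\dots,J\}\times\Omega$.
Let $\omega_p\in\Z^D$ be the $p$th block of $\omega$, and put
\begin{align*}
\psi_{q,p}(x)=\langle\omega_p,z_p^{(j)}(x)\rangle .
\end{align*}
Let $w_{q,p}$ be the first component of $\omega_p$.

\medskip
\noindent\textit{Step 2: Smooth targets}

\medskip
\noindent
Let $\|f\|_{\Hc^s}\le1$. Extend $f$ to $\Hc^s(\R^d)$ by Whitney's bounded linear
extension operator \citep[Chapter~VI]{stein}. Fix $\varphi\in C_c^\infty(\R^d)$ with
integral one and vanishing moments of orders $1,\dots,\lceil s_0\rceil$. Let $f_t$
be the convolution of $f$ with $t^d\varphi(t\,\cdot)$. By Taylor's theorem,
$\|f-f_t\|_\infty\lesssim t^{-s}$. Also $\|\nabla^Kf_t\|_\infty\lesssim t^K$, and
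$\partial^{\bal}f_t\to\partial^{\bal}f$ uniformly for $\|\bal\|_1<s$.

Put $F^{(1)}=f_{t_0}$ and $F^{(i)}=f_{t_{i-1}}-f_{t_{i-2}}$ for $i\ge2$. With
constants that may depend on $n_*$,
\begin{align*}
\|F^{(i)}\|_\infty\lesssim t_i^{-(1-\eps)^2s},\qquad
\|\nabla^KF^{(i)}\|_\infty\lesssim t_i^{(1-\eps)K}.
\end{align*}
After division by a fixed constant, each sequence $F_k=F^{(j+(k-1)J)}$ satisfies
\eqref{eq:admissible}. Apply Proposition~\ref{prop:iterate} to it and undo the
division. By \eqref{eq:levelprofile} and Lemma~\ref{lem:bounds}(ii), the profiles
satisfy
\begin{align*}
\|g_{j,k,\omega}\|_{\Hc^r}\lesssim n_k^{-(1-\eps)^2s+(d+2\eps)r}.
\end{align*}
For $r=\theta s/d$ the exponent is negative, by \eqref{eq:eps}. Hence
$g_q=\sum_kg_{j,k,\omega}$ converges in $\Hc^r(\R)$, is linear in $f$, and has norm
$O(1)$.

Adding the residuals $R_k^{(j)}$ of the $J$ lifts and differentiating with respect
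to the $d$ first components gives, for $\|\bal\|_1<r$,
\begin{align*}
\partial^{\bal}f_{t_{kJ-1}}(\bx)
-\sum_{q=(j,\omega)}\bw_q^{\bal}\sum_{i\le k}
g_{j,i,\omega}^{(\|\bal\|_1)}\bigl(\Psi_q(\bx)\bigr)
=\sum_{j=1}^J\bigl(\partial^{\bal}R_k^{(j)}\bigr)\bigl(Z^{(j)}(\bx)\bigr).
\end{align*}
The right-hand side tends to zero as $k\to\infty$. This proves \eqref{eq:chain},
and \eqref{eq:KA} is the case $\bal=0$.

\medskip
\noindent\textit{Step 3: Continuous targets}

\medskip
\noindent
Let $F\in C_c^\infty(\R^d)$ with $\|F\|_\infty\le1$. It satisfies
\eqref{eq:admissible} for some $k$. Apply Proposition~\ref{prop:iterate} for the
first lift to the sequence with $F$ in position $k$ and zeros elsewhere. By
\eqref{eq:levelprofile} with $m=0$, this represents $F$ with continuous outer
functions bounded by a constant independent of $F$. Every continuous function on
the cube is the restriction of a series of functions in $C_c^\infty(\R^d)$ with
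summable supremum norms. Adding their representations proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:threshold}}

The pairs $(f,(g_q))\in\Hc^s\times(\Hc^r)^Q$ that satisfy \eqref{eq:KA} form a
closed subspace, which by assumption projects onto $\Hc^s$. By the open mapping
theorem, each $f$ has a representation with
$\max_q\|g_q\|_{\Hc^r}\lesssim\|f\|_{\Hc^s}$.

For large $n$, let $Y=\{0,1/n,\dots,1\}^d$. Divide an interval containing the ranges
of the features into $\lfloor n^d/(Q\lceil r\rceil)\rfloor$ equal parts. Consider
the functions $\sum_q\tilde g_q\circ\Psi_q$ in which each $\tilde g_q$ is a
polynomial of degree below $\lceil r\rceil$ on each part. They form a space of
dimension less than $|Y|$. Some weights $(\mu_{\by})_{\by\in Y}$ with
$\sum|\mu_{\by}|=1$ therefore annihilate this space. Piecewise Taylor approximation
of the outer functions gives
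\begin{align*}
\Bigl|\sum_{\by\in Y}\mu_{\by}f(\by)\Bigr|\lesssim n^{-dr}\|f\|_{\Hc^s}.
\end{align*}
A sum of disjoint smooth bumps of width $1/n$ provides $f$ with
$\|f\|_{\Hc^s}\lesssim1$ and $f(\by)=n^{-s}\operatorname{sign}\mu_{\by}$. Thus
$n^{-s}\lesssim n^{-dr}$, which forces $r\le s/d$.

Now let the system be almost Lipschitz. Put $m=\lceil r\rceil-1$ and choose
$\beta<1$ with $\beta r>m$. Fix a set $Y\subset[0,1]^d$ of $\binom{m+d}{d}$ points
that is unisolvent for polynomials of degree at most $m$, and suppose that
$Q(m+1)<|Y|$. For each $h\in(0,1)$, there are weights with $\sum|\mu_{\by}|=1$ and
$\sum_{\by}\mu_{\by}\Psi_q(h\by)^i=0$ for all $q\le Q$ and $0\le i\le m$. Expanding
$g_q$ at $\Psi_q(0)$ and using that $\Psi_q$ is $\beta$-H\"older gives
\begin{align*}
\Bigl|\sum_{\by\in Y}\mu_{\by}f(h\by)\Bigr|\lesssim h^{\beta r}\|f\|_{\Hc^s}.
\end{align*}
Let $F$ be the polynomial of degree at most $m$ that interpolates
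$\operatorname{sign}\mu_{\by}$ on $Y$. The polynomial $f(\bx)=h^mF(\bx/h)$ has
bounded coefficients, so $h^m\lesssim h^{\beta r}$. This fails as $h\to0$. Hence
$Q\ge\binom{m+d}{d}/(m+1)\ge r^{d-1}/d!$.

For the corollary, if $s>kd$, apply Theorem~\ref{thm:main} with $s_0=s$ and
$\theta s/d>k$. Conversely, an outer function in $C^k(\R)$ can be cut off away from
the bounded range of its feature so that it lies in $\Hc^k(\R)$.
Theorem~\ref{thm:lower} then gives $s\ge kd$. \qed

\subsection{Proof of Corollary~\ref{cor:regression}}

We use \citet[Theorem~11.3]{gyorfi}. If $|f_0|\le1$, the conditional variance is at
most $\sigma^2$, and $\mathcal G_n$ is a linear space, then least squares truncated
to $[-1,1]$ satisfies
\begin{align*}
\mathbb E\,\|\widehat f_n-f_0\|^2_{L_2(P_X)}
\le c\max\{\sigma^2,1\}\frac{(1+\log n)\dim\mathcal G_n}{n}
+8\inf_{g\in\mathcal G_n}\|g-f_0\|^2_{L_2(P_X)}
\end{align*}
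with a universal constant $c$. Here $\dim\mathcal G_n\lesssim m_n$. Splines of
degree $\lceil r\rceil$ on $m_n$ equal parts approximate each outer function of
Theorem~\ref{thm:main} uniformly with error $O(m_n^{-r})$
\citep[Chapter~XII]{deboor}. Both terms are therefore
$O((\log n/n)^{2r/(2r+1)})$, and $r=\theta s/d$. \qed

\end{document}
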